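# Signal detection with known-background power when the decorrelation map is learned from the control region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Searches for new particles often suppress the background with a classifier and then look for an excess in a window of the invariant mass. To stop the classifier from creating an excess of its own, it is decorrelated from the mass by a transport map, which is estimated and then treated as exact. We determine what can be detected when this map is unknown. We assume that the features are decorrelated by some member of a real-analytic family of invertible maps, such as a normalizing flow with analytic activations. The distribution of the decorrelated features is arbitrary on a compact set. We prove that a map's decorrelation error at every mass is at most a constant times its average error on any fixed control interval, uniformly over the family and over all distributions. This leads to a test that is valid in finite samples and needs no background simulation. Its detection threshold is within a logarithmic factor of the threshold for a known background. For narrow signal regions and strong enrichment, it attains the Neyman–Pearson power when given the likelihood-ratio classifier. In contrast, a valid test that uses only the mass and the classifier score can need an excess of order $n/\log n$ events where order $\sqrt n$ suffices.

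## 1 Introduction

A new particle would appear at a collider as a cluster of events whose invariant mass lies in a *signal region*. Such events are rare, so a classifier trained on other features is used to enrich the sample. These features also carry information about the mass. The selected background can therefore develop a bump of its own, an effect called *sculpting*.

Chakravarti et al. (2024) address this with a complete pipeline. They make the classifier score independent of the mass by optimal transport on simulated events, cut on the result, and perform a counting experiment. Their theory takes the decorrelation to be exact and the mass spectrum to be parametric. They support robustness to a wrong simulation by experiments. They leave open the uncertainty of the transport map, the power lost by decorrelating after training, and tests with several protected variables.

If the simulation cannot be trusted, the map must be checked on real events in the signal-free *control region*. This raises the question on which the approach depends: **does a map that decorrelates the control region also decorrelate the signal region, accurately enough for a tight cut?** Parametric theory does not answer it, because the parameters of a flow are usually not identifiable and the feature distribution may be singular. Analytic continuation does not answer it either. It loses a power of the accuracy (Grabovsky and Hovsepyan, 2020), and the efficiency of a cut need not even be continuous in the mass.

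Our contributions are as follows.

1. **Decorrelation extrapolates.** For every compact analytic family of invertible maps, the error in the signal region is bounded linearly by the error in the control region. The constant does not depend on the feature distribution (Theorem 1).
2. **A valid test with an unknown map.** We give a test that has level $\alpha$ at every sample size, for any mass spectrum and any number of features and protected variables. It keeps the full gain from enrichment, up to a logarithm (Theorem 2).
3. **No asymptotic loss for narrow signals.** With the likelihood-ratio classifier, the test matches the most powerful test that knows both background and signal completely (Theorem 3).
4. **Limits of post-processing.** In the same model, no test based on the mass and score alone can match these guarantees, however the score is decorrelated. Fixed weighted counts fail as well (Theorem 4).

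### 1.1 Related work

#### 1.1.1 Signal detection

**Parametric spectra:** Chakravarti et al. (2024) prove that counting experiments are semiparametrically efficient. Gambhir et al. (2026) replace cuts by weights and calibrate asymptotically. Both need a correct model for the spectrum after selection.

**Unknown backgrounds:** Banerjee and Algeri (2026) correct a misspecified background using a background-only sample, and give a sensitivity analysis when none is available. The conformal calibration of Araz and Spannowsky (2026) is valid when scores in the two regions are exchangeable or have a known likelihood ratio. Amram et al. (2026) list as open whether a data-driven multivariate background can be accurate enough to serve as the reference for a classifier-based test. Theorem 3 gives a positive answer for localized signals, within our model and for a separately trained classifier.

**Independence restrictions:** Estimating a map by making its output independent of a covariate goes back to Manski (1983). Brown and Wegkamp (2002) give asymptotics under identifiability and smoothness. Maximizing over a confidence set for a nuisance parameter is due to Berger and Boos (1994).

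#### 1.1.2 Decorrelation

**Simulation-based methods:** Independence can be encouraged during training (Louppe et al., 2017; Kasieczka and Shih, 2020) or imposed afterwards (Klein and Golling, 2022; Algren et al., 2024; Chakravarti et al., 2024).

**Flows fitted to the control region:** These are the closest methods to ours. Hallin et al. (2022) interpolate such a flow into the signal region, and Hallin et al. (2023) use it to decorrelate the features. Raine et al. (2023) transport control events into the signal region, and our background prediction uses their idea. To our knowledge, the support for these methods has been empirical.

**Analytic tools:** The use of Noetherian rings to obtain uniform bounds over analytic families follows Roytwarf and Yomdin (1997) and Stein and Street (2012). Smoothing by averaging over compositions of diffeomorphisms follows Christ et al. (1999). We have not found Theorem 1 in that literature.

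## 2 Data and model

An event consists of a protected variable $M$ in a compact box $\Omega\subset\mathbb R^k$ and features $X\in\mathcal X$. The space $\mathcal X$ is a product of $d$ factors, each a line, a compact interval or a circle. A box is a product of closed intervals, where a circle factor may contribute an arc or the whole circle. We write $g\mu$ for the push-forward of a measure $\mu$ by a map $g$, and $\mu(\phi)=\int\phi\,d\mu$.

The set $\Omega$ is split into a signal region $\mathbb S$ and a control region $\mathbb C$. We observe
$$(M_1,X_1),\dots,(M_n,X_n)\ \overset{iid}{\sim}\ Q=(1-\lambda)B+\lambda S,\qquad S(M\in\mathbb S)=1,$$
and test $H_0:\lambda=0$. The signal $S$ is otherwise arbitrary.

Fix a compact box $\Theta$, a compact box $K\subset\mathcal X$, and bijections $T_{\theta,m}$ of $\mathcal X$. We require $T_{\theta,m}(x)$ and $T_{\theta,m}^{-1}(x)$ to be real-analytic in $(\theta,m,x)$, up to and including boundary points. The background model is
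$$U^\theta:=T_{\theta,M}(X)\ \text{ is independent of $M$ and has law $\pi$},\qquad\text{for some }\theta\in\Theta\text{ and some }\pi\text{ with }\pi(K)=1.\tag{1}$$
Thus the law of the features at mass $m$ is $B^{\theta,\pi}_m=T_{\theta,m}^{-1}\pi$. The parameter $\theta$, the law $\pi$ and the mass spectrum are all unknown. We do not assume that $\theta$ is identifiable or that $\pi$ has a density.

Examples include location–scale maps with polynomial coefficients, affine coupling flows with tanh or softplus networks, and optimal transport maps given by gradients of strongly convex softplus networks. Taking $d=1$ and letting $X$ be a score gives the setting of Chakravarti et al. (2024) with an uncertain parametric map.

Enrichment is performed by a weight $h:\Omega\times\mathcal X\to[0,1]$ that vanishes for $m\notin\mathbb S$. A cut is the case $h\in\{0,1\}$. The weight may be trained on any independent data, including a wrong simulation.

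We assume that $h$ belongs to a fixed *tame* family $\mathcal H$, meaning a family definable in the structure $\mathbb R_{\rm an,exp}$. This covers anything built from a bounded number of real parameters, arithmetic operations, comparisons, exponentials and analytic functions on compact boxes. Standard networks and forests of a given size qualify, with unrestricted weights and thresholds.

Finally, fix a box $J\subset\mathbb C$ with nonempty interior. Statements about power, but not validity, use the following condition.

**Condition (R).** On $J$, the observed mass has a positive density $q$, and $\|1/q\|_{C^k(J)}\le\Lambda$.

Unless stated otherwise, constants $c,C>0$ depend only on the family $T$, on $K$, $J$ and $\Lambda$, and on $\mathcal H$.

## 3 Methods

### 3.1 Decorrelation via the control region

Let $\mathsf d$ be either the total variation distance or the Hellinger distance. The proofs for this subsection are in Appendix A.

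**Theorem 1.** *There is a constant $C$, depending only on the family $T$, on $K$ and on $J$, such that for all $\theta,\theta'\in\Theta$ and all probability measures $\pi$ on $K$ and $\pi'$ on $\mathcal X$,*
$$\sup_{m\in\Omega}\ \mathsf d\big(B_m^{\theta,\pi},B_m^{\theta',\pi'}\big)\ \le\ C\int_J\mathsf d\big(B_m^{\theta,\pi},B_m^{\theta',\pi'}\big)\,dm .$$

To interpret this, let $(\theta,\pi)$ be the truth and $\theta'$ a fitted parameter. The distance in the theorem equals the distance between $\pi'$ and the law of $U^{\theta'}$ given $M=m$. So the dependence left on $J$ controls the sculpting produced at every mass by every classifier of the decorrelated features.

Analyticity cannot be replaced by smoothness, since a smooth map can vary only inside $\mathbb S$. For narrow windows, however, there is a nonparametric version with explicit coefficients.

**Proposition 1.** *Let $k=1$ and let $\beta\ge1$ be an integer. Let $g_m$ be diffeomorphisms of $\mathbb R^d$ such that $(m,x)\mapsto g_m^{\pm1}(x)$ have bounded continuous derivatives of orders $1,\dots,\beta$. If $\sigma>0$ and $m,m+\beta\sigma\in\Omega$, there is a diffeomorphism $e$ with $\sup_x|e(x)-x|\le C\sigma^\beta$ such that, for all $\pi,\pi'$,*
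$$\mathsf d(e\,g_m\pi,\pi')\le\sum_{j=1}^{\beta}\binom\beta j\,\mathsf d(g_{m+j\sigma}\pi,\pi').$$
*Here $C$ depends only on $\beta$, $d$ and the derivative bounds. If $g_m$ is translation by a polynomial in $m$ of degree below $\beta$, then $e$ is the identity.*

### 3.2 Signal detection via transported control events

The distances in Theorem 1 cannot be estimated for arbitrary $\pi$. Its proof shows that a much smaller check is enough.

Let $\mathcal E_L$ be the class of sets
$$\{(m,u)\in G:\ h(m_*,R_m(u))>\tau\}.$$
Here $G\subset\Omega\times\mathcal X$ is a box, $m_*\in\Omega$ and $\tau\in[0,1]$. The map $R_m$ is a composition of at most $L$ maps $T_{\theta,s}^{\pm1}$. Each factor has its own $\theta$, and each $s$ is either a constant or equal to $m$. In words, we check independence on copies of the selection that have been moved repeatedly by maps in the family.

Let $c_\alpha(v)$ be the smallest $c\ge0$ such that every sum of independent centered variables, each bounded by one in absolute value and with total variance at most $v$, exceeds $c$ with probability at most $\alpha$. It is nondecreasing in $v$. For $\alpha<1/2$, Bernstein's inequality and the central limit theorem give
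$$c_\alpha(v)\le\sqrt{2v\log(1/\alpha)}+\log(1/\alpha),\qquad c_\alpha(v)/\sqrt v\to z_{1-\alpha}\ \text{ as }v\to\infty.\tag{2}$$

**Algorithm 1.** The inputs are the events, the weight $h$, a level $\alpha\in(0,1/2)$ and a nominal background efficiency $\epsilon\in(0,1/2]$. Put $\gamma=\alpha\epsilon/3$. Let $N$ and $n_{\mathbb S}$ be the numbers of events in $\mathbb C$ and $\mathbb S$.

1. *Decorrelation.* Let $P_N^\theta$ be the empirical law of $(M_l,U_l^\theta)$ over the control events, and let $P_N^{\theta,\otimes}$ be the product of its marginals. Compute
$$D_{\theta,L}=\sup_{E\in\mathcal E_L}\frac{|P_N^\theta(E)-P_N^{\theta,\otimes}(E)|}{P_N^{\theta,\otimes}(E)+\epsilon}$$
and its p-value $p_{\theta,L}$ under permutations of the $U_l^\theta$. Keep the set
$$\widehat\Theta=\{\theta:\ p_{\theta,L}>2^{-L}\gamma\text{ for all }L\ge1\}.$$
2. *Enrichment.* Transport the control events to the masses observed in $\mathbb S$ and weight them. For $j=1,2$, put
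$$\hat b_j(\theta)=\frac1N\sum_{l:M_l\in\mathbb C}\ \sum_{i:M_i\in\mathbb S}h\big(M_i,T_{\theta,M_i}^{-1}U_l^\theta\big)^j,\qquad \bar b_j=\sup_{\theta\in\widehat\Theta}\Big(\sqrt{\hat b_j(\theta)}+\sqrt{\tfrac{n_{\mathbb S}}N\log\tfrac1\gamma}\Big)^2.$$
3. *Detection.* Reject $H_0$ if $N>0$, $\widehat\Theta\ne\emptyset$ and
$$\sum_i h(M_i,X_i)>\bar b_1+c_{\alpha-3\gamma}(\bar b_2).$$

An empty $\widehat\Theta$ is reported as a failure of the model, not as a discovery. Only finitely many $L$ matter, because $p_{\theta,L}\ge1/N!$.

Write $\bar h_j(m)=B_m^{\theta,\pi}(h(m,\cdot)^j)$ for the true background moments, and let $b_j=\sum_i\bar h_j(M_i)$. Define
$$\omega=Q(M\in\mathbb S),\qquad v=n\,\mathbb E_B h^2,\qquad \xi=n\lambda\,\mathbb E_S[h(M,X)-\bar h_1(M)].$$
The quantity $\xi$ is the expected excess. For a cut whose signal efficiency is at least twice its largest background efficiency, $\xi$ is at least half the expected number of selected signal events. The next two theorems are proved in Appendix B.

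**Theorem 2.** *(i) Algorithm 1 has level $\alpha$ for every $n$ and every background in model (1).*

*Suppose also that (R) holds and that $r:=\sqrt{\log(1/\gamma)/(n\epsilon)}\le c$.*

*(ii) With probability at least $1-2\gamma$, the set $\widehat\Theta$ is nonempty and*
$$|\bar b_j-b_j|\le Cr\,(b_j+n_{\mathbb S}\epsilon),\qquad j=1,2.$$

*(iii) If $\bar h_1\le\epsilon$, the power is at least $1-\alpha$ whenever*
$$\xi\ \ge\ C\sqrt{n\omega\epsilon\,\{\log(1/\alpha)+\omega\log(1/\epsilon)\}}+C\log(1/\alpha).$$

For a cut of efficiency $\epsilon$, the selected background has size about $n\omega\epsilon$. At fixed $\alpha$, part (iii) is therefore the usual square-root rule, multiplied by $\sqrt{1+\omega\log(1/\epsilon)}$. The square-root rule cannot be improved even when $B$ is known, because the signal $S=B(\cdot\mid h=1)$ has $\chi^2(Q\|B)\le\lambda^2/\mathbb E_Bh$.

For narrow signal regions, the constant is sharp as well.

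**Theorem 3.** *Fix $\alpha$. Consider any sequence of problems satisfying (1), (R) and $\bar h_1\le\epsilon$, along which*
$$\epsilon\to0,\qquad\omega\log(1/\epsilon)\to0,\qquad\lambda/\omega\to0,\qquad v\asymp n\omega\epsilon\to\infty,\qquad\xi/\sqrt v\to\mu\in[0,\infty).$$
*Then the power of Algorithm 1 tends to $\Phi(\mu-z_{1-\alpha})$. If $h$ is proportional to $dS/dB$, this is also the limiting power of the most powerful level-$\alpha$ test of the simple hypothesis $B$ against the simple alternative $Q$.*

In this regime robustness costs no power. A wrong simulation affects only the quality of $h$, and a correct one yields the Neyman–Pearson bound.

## 4 Limits of post-processing

Algorithm 1 transports the features and refits the map on real data. We now show that neither step can be dropped.

Let $\Omega=[-1,1]$, $\mathbb S=[-\sigma,\sigma]$ and $\mathcal X=(\mathbb R/\mathbb Z)\times[-1,1]$. Take
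$$T_{\theta,m}(x)=\big(x_1-m(\theta_1+\theta_2x_2),\,x_2\big),\qquad\theta\in[-\delta,\delta]^2,$$
and $h(m,x)=I(m\in\mathbb S,\ |x_1|\le\epsilon/2)$. The classifier score is a function of the angle $x_1$, and $\delta$ bounds its possible drift with the mass.

**Theorem 4.** *For each $\eta\in(0,1)$ there is $c=c(\eta)>0$ with the following property. For all $n\ge2$, $\sigma,\epsilon\in(0,1/2]$ and $\delta\in(0,1]$, there are two alternatives with uniformly distributed mass, whose backgrounds have $\theta=0$ and uniform $\pi$, such that:*

*(a) under the first, every signal event passes the cut and $\xi\ge c\min\{n\sigma\epsilon,\ \sigma\sqrt{n\delta}\}$;*

*(b) under the second, $\xi\ge c\,n\sigma\min\{\epsilon,\ \sigma\delta/\log n\}$.*

*Against either alternative, every test that has level $\alpha$ on model (1) and uses only the masses and the coordinates $x_1$ has power at most $\alpha+\eta$. Moreover, for every bounded function $w$, the mean of $\sum_iw(M_i,X_i)$ exceeds the supremum of its means under model (1) by at most $\eta$ of its standard deviations.*

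The proof is in Appendix C. Theorem 2 detects excesses of order $\sqrt{n\sigma\epsilon\log(1/\epsilon)}$ in this model, so the gap is large:

- For a fixed cut, (b) requires an excess of order $n/\log n$, where Algorithm 1 needs order $\sqrt n$.
- For $\epsilon=n^{-1/2}$ and fixed $\sigma,\delta$, (a) hides a signal of strength $\lambda\asymp n^{-1/2}$. Algorithm 1 detects strengths of order $n^{-3/4}\sqrt{\log n}$.

Under both alternatives the background score is exactly decorrelated. The difficulty is that this cannot be verified from the score. Once $x_2$ is discarded, events with different drifts can cross and focus inside $\mathbb S$ while leaving almost no trace outside it.

## 5 Discussion

Checking decorrelation in the control region and relying on it in the signal region is justified for analytic invertible maps, whatever the feature distribution. The uncertainty of the map then costs at most a logarithmic factor, and asymptotically nothing for narrow signals. The guarantee can be lost when the features are reduced to a score before they are decorrelated.

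The results have three limitations. First, validity requires the family to contain a correct map, and flows with ReLU or spline components are not analytic. If the background is within distance $\eta$ of the model at every mass, the triangle inequality gives Theorem 1 with an added term $C\eta$. Algorithm 1 makes no allowance for this term.

Second, the constant in Theorem 1 comes from a finite generation argument and is not explicit. The algorithm does not use it, but the sample size at which Theorem 3 becomes accurate depends on it.

Third, the guarantees are statistical. We do not claim that the optimizations in Algorithm 1 are computationally efficient for large flows.

---

# Supplementary material

## A Extrapolation of decorrelation

### A.1 An algebraic lemma

We use two classical facts.

- The ring of real-analytic functions on a compact box, each defined on some neighborhood of it, is Noetherian (Frisch, 1967, Théorème I.9).
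- If $\mathcal N$ is a submodule of a finitely generated module $\mathcal M$ over a Noetherian local ring with maximal ideal $\mathfrak m$, then $\bigcap_j(\mathcal N+\mathfrak m^j\mathcal M)=\mathcal N$. This is Krull's intersection theorem. It applies to rings of analytic germs.

**Lemma 1.** *Let $P$ be a compact box and $\mathcal F$ any family of analytic maps $P\to\mathbb R^{d+1}$. There are finitely many $G_a\in\mathcal F$ with the following property. Suppose that $I$ is a compact box, $Z$ is analytic on $I\times P$, and $Z(s,\cdot)\in\mathcal F$ for all $s$ in a nonempty open subset of $I$. Then*
$$Z(s,p)=\sum_a f_a(s,p)\,G_a(p)\qquad\text{with }f_a\in C^\infty(I\times P).$$

*Proof.* By Frisch's theorem, finitely many $G_a\in\mathcal F$ generate the same module as $\mathcal F$. For circle factors, apply the theorem to the periodic lifts on $[0,1]$.

Fix $p_0\in P$. Let $\mathcal O$ be the ring of analytic germs at $p_0$, let $\mathfrak m$ be its maximal ideal, and let $\mathcal N\subset\mathcal O^{d+1}$ be generated by the $G_a$. For each $j$, the quotient $\mathcal O^{d+1}/(\mathcal N+\mathfrak m^j\mathcal O^{d+1})$ is a finite-dimensional vector space. The class of $Z(s,\cdot)$ in it is a linear function of finitely many Taylor coefficients, so it is analytic in $s$. It vanishes on an open set, and hence on all of $I$. Therefore every $s$-derivative of $Z$, at every $s_0\in I$, lies in $\mathcal N+\mathfrak m^j\mathcal O^{d+1}$.

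Now expand $Z$ in powers of $s-s_0$. In the ring of germs at $(s_0,p_0)$, this shows that $Z$ is a combination of the $G_a$ modulo the $j$th power of the maximal ideal, for every $j$. By Krull's theorem, $Z$ is an analytic combination of the $G_a$ near $(s_0,p_0)$. A smooth partition of unity on $I\times P$ completes the proof. ∎

### A.2 The transfer identity

Given $\theta,\theta'$ and a probability measure $\pi$ on $K$, put
$$g_m=T_{\theta',m}T_{\theta,m}^{-1},\qquad\nu_m=g_m\pi .$$
Thus $\nu_m$ is the law of $U^{\theta'}$ given $M=m$. For even $\ell$ and $\mathbf s=(s_1,\dots,s_\ell)\in\Omega^\ell$, define the word
$$W_{\mathbf s}=g_{s_1}^{-1}g_{s_2}g_{s_3}^{-1}\cdots g_{s_\ell}.$$
If $\nu_s$ is constant on $J$, every word with letters in $J$ preserves $\pi$. The next lemma expresses the variation of $\nu_m$ over all of $\Omega$ through the failure of this invariance. It involves no derivative of the test function or of $\pi$.

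Let $\chi$ be Lebesgue measure on $[0,1]$ plus unit masses at $0$ and $1$.

**Lemma 2.** *There are an even $\ell$ and a box $I\subset J^\ell$, depending only on $T$, $K$ and $J$, with the following property. Let $\theta,\theta'\in\Theta$ and $m,m'\in\Omega$, and put $m_t=m'+t(m-m')$. There are functions $\kappa_t\in C^\infty(I\times\mathcal X)$ such that, for every $\pi$ on $K$ and every bounded Borel $\phi$,*
$$(\nu_m-\nu_{m'})(\phi)=\int\!\!\int_I\,(W_{\mathbf s}\pi-\pi)\big(\kappa_t(\mathbf s,\cdot)\,\phi\circ g_{m_t}\big)\,d\mathbf s\,\chi(dt).\tag{3}$$
*The function $\kappa_t$ and each of its derivatives are bounded uniformly in $t,m,m',\theta,\theta'$.*

*Proof.* **Step 1: one word generates all the vector fields.** Let $\partial_i$ denote differentiation in the $i$th real coordinate of $\mathbf s$. Define
$$Y_i(\mathbf s)=(\partial_iW_{\mathbf s})\circ W_{\mathbf s}^{-1}.$$
For a vector field $Y$, write $\widehat Y=(Y,\operatorname{div}Y)$. Choose a compact box $K'$ that contains a neighborhood of $K$ in $\mathcal X$. We regard each $\widehat Y_i(\mathbf s)$ as an analytic map on $P=K'\times\Theta^2$. Including the parameters in $P$ is what makes the bounds uniform.

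Apply Lemma 1 to the family of all $\widehat Y_i(\mathbf s)$, over all even lengths and all $\mathbf s$ with entries in the interior of $J$. Each generator $G_a$ comes from some sequence $\mathbf s^a$.

Reversing a sequence of even length inverts its word. Let $\mathbf s^*$ be the concatenation of $\mathbf s^1$, its reversal, $\mathbf s^2$, its reversal, and so on, and let $\ell$ be its length. Then $W_{\mathbf s^*}$ is the identity for all $\theta,\theta'$. So is the part of the word that precedes each block $\mathbf s^a$. It follows that $G_a=\widehat Y_{i_a}(\mathbf s^*)$ for some indices $i_a$.

**Step 2: nearby words generate them too.** Lemma 1 gives $\widehat Y_{i_a}(\mathbf s)=\sum_bf_{ab}(\mathbf s,\cdot)G_b$ on $J^\ell\times P$. Subtracting the same identity at $\mathbf s^*$,
$$\widehat Y_{i_a}(\mathbf s)=G_a+\sum_b\{f_{ab}(\mathbf s,\cdot)-f_{ab}(\mathbf s^*,\cdot)\}G_b .$$
On a small box $I$ around $\mathbf s^*$, the coefficient matrix is uniformly close to the identity. Hence each $G_b$ is a smooth combination of the $\widehat Y_{i_a}(\mathbf s)$.

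Fix a smooth cutoff on $\mathcal X$ that is supported in $K'$ and equals one near $K$. Shrink $I$ so that the cutoff equals one on $W_{\mathbf s}K$ for all $\mathbf s\in I$ and all $\theta,\theta'$.

For $j\le k$, the field $w_{m,j}=(Dg_m)^{-1}\partial_{m_j}g_m$ equals $-Y_j(m,m)$. So $-\widehat w_{m,j}$ belongs to the family when $m$ is interior to $J$. By Lemma 1, $\widehat w_{m,j}$ is a smooth combination of the $G_b$ on all of $\Omega\times P$.

Put $w=\sum_j(m-m')_j\,w_{m_t,j}$. Combining the two representations gives
$$\widehat w=\sum_ac_a(\mathbf s,\cdot)\,\widehat Y_{i_a}(\mathbf s)\qquad\text{on }K',\text{ for every }\mathbf s\in I.\tag{4}$$
The coefficients $c_a$ are smooth in all variables, including $t,m,m',\theta,\theta'$, and these variables range over a compact set.

**Step 3: integration by parts.** Take the divergence of the first $d$ components of (4) and subtract the last component. This gives $\sum_aY_{i_a}\cdot\nabla c_a=0$.

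Let $\phi$ be smooth and put $\varphi_t=\phi\circ g_{m_t}$. Then
$$\partial_t\varphi_t=w\cdot\nabla\varphi_t=\sum_aY_{i_a}\cdot\nabla(c_a\varphi_t).$$
For $x\in K$, the chain rule turns this into
$$(\partial_t\varphi_t)(W_{\mathbf s}x)=\sum_a\Big\{\partial_{i_a}\big[c_a(\mathbf s,W_{\mathbf s}x)\varphi_t(W_{\mathbf s}x)\big]-(\partial_{i_a}c_a)(\mathbf s,W_{\mathbf s}x)\,\varphi_t(W_{\mathbf s}x)\Big\}.$$
Let $\rho$ be a smooth probability density supported in the interior of $I$. Define
$$\tilde\pi=\int\rho(\mathbf s)\,W_{\mathbf s}\pi\,d\mathbf s,\qquad\kappa_t(\mathbf s,y)=-\sum_a\partial_{i_a}\{\rho(\mathbf s)c_a(\mathbf s,y)\}\quad(0<t<1).$$
Multiply $\kappa_t$ by the cutoff, so that it is defined for all $y\in\mathcal X$. Integrating the preceding identity against $\rho(\mathbf s)\,d\mathbf s\,\pi(dx)$, and by parts in $\mathbf s$, gives
$$\frac d{dt}\tilde\pi(\varphi_t)=\int_I(W_{\mathbf s}\pi)\big(\kappa_t(\mathbf s,\cdot)\varphi_t\big)\,d\mathbf s .$$
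Since $\int_I\kappa_t(\mathbf s,y)\,d\mathbf s=0$ for each $y$, we may replace $W_{\mathbf s}\pi$ by $W_{\mathbf s}\pi-\pi$ here. Finally,
$$(\nu_m-\nu_{m'})(\phi)=\int_0^1\frac d{dt}\tilde\pi(\varphi_t)\,dt+(\tilde\pi-\pi)(\varphi_0)-(\tilde\pi-\pi)(\varphi_1).$$
This is (3) with $\kappa_0=\rho$ and $\kappa_1=-\rho$. As functions of $\phi$, both sides of (3) are finite signed measures with compact support. The identity therefore extends from smooth to bounded Borel $\phi$. ∎

### A.3 Proof of Theorem 1

We first decompose $W_{\mathbf s}\pi-\pi$ one letter at a time. Let $V_j$ be the product of the first $j$ letters of $W_{\mathbf s}$, with $V_0$ the identity. Define
$$\mu_j=V_j\pi',\ \ R_j=V_j\quad(j\text{ odd}),\qquad\qquad\mu_j=V_j\pi,\ \ R_j=V_{j-1}\quad(j\text{ even}).$$
Then $\mu_0=\pi$ and $\mu_\ell=W_{\mathbf s}\pi$. For $j\ge1$,
$$\{\mu_{j-1},\mu_j\}=\{R_j\nu_{s_j},\,R_j\pi'\},\qquad W_{\mathbf s}\pi-\pi=\sum_{j=1}^\ell(-1)^jR_j(\nu_{s_j}-\pi').\tag{5}$$

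Both distances are invariant under bijections, so the distance in the theorem is $\mathsf d_m=\mathsf d(\nu_m,\pi')$. Put $D=\sup_m\mathsf d_m$ and $\bar D=\int_J\mathsf d_m\,dm$. By (5),
$$\mathsf d(W_{\mathbf s}\pi,\pi)\le\sum_j\mathsf d_{s_j}\le\ell D,\qquad\int_I\mathsf d(W_{\mathbf s}\pi,\pi)\,d\mathbf s\le C\bar D.$$
By the triangle inequality,
$$D\le\bar D/|J|+\sup_{m,m'}\mathsf d(\nu_m,\nu_{m'}).\tag{6}$$
For total variation, (3) bounds the last term by $C\bar D$, which proves the claim.

Now let $\mathsf d(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For $|\phi|\le1$,
$$|(\mu-\nu)(\phi)|\le\mathsf d(\mu,\nu)\{\mu(\phi^2)^{1/2}+\nu(\phi^2)^{1/2}\},\qquad|\mu(\phi^2)^{1/2}-\nu(\phi^2)^{1/2}|\le\mathsf d(\mu,\nu).$$
Take $\phi=d(\nu_m-\nu_{m'})/d(\nu_m+\nu_{m'})$. Then
$$\mathsf d(\nu_m,\nu_{m'})^2\le(\nu_m-\nu_{m'})(\phi)=(\nu_m+\nu_{m'})(\phi^2)\le2\,\mathsf d(\nu_m,\nu_{m'})^2 .$$
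It follows that $\pi(\phi^2\circ g_{m_t})^{1/2}=\nu_{m_t}(\phi^2)^{1/2}\le CD$ for every $t$. The integrand in (3) is therefore at most $CD\,\mathsf d(W_{\mathbf s}\pi,\pi)$ in absolute value. Hence $\mathsf d(\nu_m,\nu_{m'})^2\le CD\bar D$. Together with (6), this gives $D\le C\bar D$. ∎

### A.4 Proof of Proposition 1

We use finite differences of group-valued maps, as in Leibman (2002). Put
$$G_1(m)=g_{m+\sigma}g_m^{-1},\qquad G_{j+1}(m)=G_j(m+\sigma)G_j(m)^{-1}.$$
These maps have bounded derivatives of orders $1,\dots,\beta$ in $(\sigma,m,x)$.

We claim that $\sup_x|G_j(m)x-x|\le C\sigma^j$ for $j\le\beta$. This is clear for $j=1$. If it holds for some $j<\beta$, the $\sigma$-derivatives of $G_j-\mathrm{id}$ of order below $j$ vanish at $\sigma=0$ for every $m$. Taylor's theorem then gives $|\partial_mG_j|\le C\sigma^j$. Hence $|G_j(m+\sigma)-G_j(m)|\le C\sigma^{j+1}$, which proves the claim for $j+1$.

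The word $G_\beta(m)$ contains $G_1(m+j\sigma)^{\pm1}$ exactly $\binom{\beta-1}j$ times. So it, or its inverse, has the form $V\,G_1(m)\,V'$, where $V$ and $V'$ involve only $j\ge1$. The conjugate $e=V'V\,G_1(m)$ is within $C\sigma^\beta$ of the identity, and
$$e\,g_m\pi=V'V\,g_{m+\sigma}\pi.$$
Now apply the triangle inequality along $V'V$, using
$$\mathsf d(G_1(s)^{\pm1}\pi',\pi')\le\mathsf d(g_s\pi,\pi')+\mathsf d(g_{s+\sigma}\pi,\pi').$$
Pascal's rule gives the stated coefficients. For translations, $G_\beta$ is an ordinary difference of order $\beta$, which annihilates polynomials of lower degree. ∎

## B Validity and power of the test

Throughout, $(\theta,\pi)$ is the truth and $\theta'$ is a candidate. We fix $L=2\ell+3$, with $\ell$ from Lemma 2.

Let $P^{\theta'}$ be the law of $(M,U^{\theta'})$ for a control event. Let $P^{\theta',\otimes}$ be the product of its marginals, and let $\pi'$ be its second marginal. On $J$, the mass of a control event has density $p=q/Q(M\in\mathbb C)$, so $\|1/p\|_{C^k(J)}\le\Lambda$. All the measures $\nu_m$ and $\pi'$ are supported in one compact box $K_1$.

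### B.1 Checking the class $\mathcal E_L$ is enough

**Lemma 3.** *Assume (R). Suppose that $\varrho\le c$ and*
$$|P^{\theta'}(E)-P^{\theta',\otimes}(E)|\le\varrho\,\{P^{\theta',\otimes}(E)+\epsilon\}\qquad\text{for all }E\in\mathcal E_L.\tag{7}$$
*Then every set $F=\{u:h(m_*,T_{\theta',m_*}^{-1}u)>\tau\}$ satisfies*
$$|\pi'(F)-\nu_{m_*}(F)|\le C\varrho\,\{\nu_{m_*}(F)+\epsilon\}.$$

*Proof.* Put $A=\sup_m\nu_m(F)+\epsilon$. We apply (3) with $\phi=1_F$. Fix $m,m',t$, and let $F_t=g_{m_t}^{-1}F$.

For given $j$ and given $(s_i)_{i\ne j}$, consider
$$E_j=\{(s_j,u)\in J\times K_1:\ R_ju\in F_t\}.$$
It is defined through the composition $T_{\theta',m_*}^{-1}g_{m_t}R_j$, which has at most $L$ factors. So $E_j$ and its intersections with boxes belong to $\mathcal E_L$.

*The sets $E_j$ are small on average.* Define
$$A_j=\int_{J^\ell}\mu_j(F_t)\prod_ip(s_i)\,d\mathbf s.$$
Then $A_0\le\nu_{m_t}(F)$. By (5), integrating $\mu_{j-1}(F_t)$ and $\mu_j(F_t)$ against $p(s_j)\,ds_j$ gives $P^{\theta'}(E_j)$ and $P^{\theta',\otimes}(E_j)$, in some order. For $\varrho\le1/2$, (7) therefore implies $A_j\le2A_{j-1}+\epsilon$. Hence $A_j+\epsilon\le2^jA$. Since $p\ge1/\Lambda$ on $J$,
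$$\int_{J^{\ell-1}}\{P^{\theta',\otimes}(E_j)+\epsilon\}\prod_{i\ne j}ds_i\le CA.\tag{8}$$

*Each term of (3) is small.* Insert (5) into (3), and integrate the $j$th term over $s_j$. The result is
$$\pm\int_{E_j\cap(I_j\times K_1)}\frac{\kappa_t(\mathbf s,R_ju)}{p(s_j)}\ d(P^{\theta'}-P^{\theta',\otimes})(s_j,u),$$
where $I_j$ is the $j$th factor of $I$.

On the box $I_j\times K_1$, the integrand has bounded mixed derivatives of order at most one in each coordinate. Apply the fundamental theorem of calculus in each coordinate, cutting each circle at one point. This writes the integrand as a mixture of indicators of boxes, with a signed mixing measure of total variation at most $C$. By (7), the displayed integral is at most $C\varrho\{P^{\theta',\otimes}(E_j)+\epsilon\}$ in absolute value. Integrating with (8) gives
$$|\nu_m(F)-\nu_{m'}(F)|\le C\varrho A\qquad\text{for all }m,m'.$$

For small $\varrho$, this implies $A\le2\{\nu_{m_*}(F)+\epsilon\}$. Finally, apply (7) to $J\times F$. Since $\int_Jp\ge|J|/\Lambda$, it shows that $\pi'(F)$ is within $C\varrho A$ of an average of $\nu_m(F)$ over $J$. The lemma follows. ∎

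### B.2 Uniform deviations

The structure $\mathbb R_{\rm an,exp}$ is o-minimal (van den Dries and Miller, 1994). Hence every tame family of sets has finite VC dimension (Laskowski, 1992). All families below are tame, because they involve boundedly many analytic maps evaluated on compact sets. The suprema we take are likewise definable, and so measurable.

We use Theorem 5 of Li et al. (2001). For a class of VC dimension $V$, a sample of size at least
$$C\varrho^{-2}\epsilon^{-1}\{V\log(1/\epsilon)+\log(1/\gamma')\}$$
satisfies $|\widehat P(E)-P(E)|\le\varrho\{\widehat P(E)+P(E)+\epsilon\}$ for all $E$ in the class, with probability at least $1-\gamma'$. Here $\widehat P$ is the empirical measure and $C$ is universal.

Take $\gamma'$ to be a small constant times $\gamma^2$, and suppose that $N\ge cn$ and that $r$ is small. For any fixed $j\le N$, any tame family and iid $Z_i\sim P$, we obtain
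$$\Big|\sum_{i\le j}\{1_E(Z_i)-P(E)\}\Big|\le CrN\{P(E)+\epsilon\}\qquad\text{for all }E,\tag{9}$$
with probability at least $1-2\gamma'$. For $j<N$, this follows by appending $N$ fresh observations and subtracting the sums of lengths $N+j$ and $N$.

Write $a\approx b$ for $|a-b|\le Cr(b+\epsilon)$. For small $r$, this relation is symmetric and transitive up to a change of $C$. It is also preserved by averaging.

### B.3 Proof of Theorem 2

**(i)** Condition on the masses. For the true $\theta$, the $U_l^\theta$ are iid. The permutation p-values are therefore valid, and $\theta\in\widehat\Theta$ with probability at least $1-\gamma$. This also holds under the alternative, because the control region contains no signal.

A sum $Y$ of independent $[0,1]$-valued variables with mean $y$ satisfies
$$\mathbb P(\sqrt Y<\sqrt y-\sqrt x)\le e^{-x}.$$
This follows from Chernoff's bound and the inequality $a\log(a/y)-a+y\ge(\sqrt a-\sqrt y)^2$.

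The test cannot reject if $N=0$ or $n_{\mathbb S}=0$. Otherwise, apply the bound to $(N/n_{\mathbb S})\hat b_j(\theta)$, whose mean is $(N/n_{\mathbb S})b_j$. With probability at least $1-3\gamma$, we obtain both $\bar b_1\ge b_1$ and $\bar b_2\ge b_2$.

Put $Y_i=h(M_i,X_i)-\bar h_1(M_i)$. Under $H_0$, these variables are conditionally independent and centered, with total variance at most $b_2$. On the event just described, rejection implies $\sum_iY_i>c_{\alpha-3\gamma}(b_2)$. This has probability at most $\alpha-3\gamma$.

**(ii)** Since $Q(M\in J)\ge|J|/\Lambda$ and $r\le c$, we have $N\ge cn$ outside an event of probability $\gamma/4$. Condition on which events lie in $\mathbb C$.

*The observed sample.* Apply (9) to the sets $E\in\mathcal E_L$ and to their sections in $m$ and in $u$, with $\theta'$ included among the parameters. Outside an event of probability $\gamma/4$, the following hold simultaneously for all $\theta'$, all $E\in\mathcal E_L$ and all $F$ as in Lemma 3:
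$$P_N^{\theta'}(E)\approx P^{\theta'}(E),\qquad P_N^{\theta',\otimes}(E)\approx P^{\theta',\otimes}(E),\qquad\frac1N\sum_l1_F(U_l^{\theta'})\approx\pi'(F).\tag{10}$$
The middle relation is obtained by replacing one empirical marginal at a time and averaging over sections.

*The permuted sample.* Let $\varsigma$ be an independent uniform permutation. It has at least $f$ fixed points with probability at most $1/f!$. Outside an event of probability $\gamma'$, the fixed points therefore make up a fraction at most $Cr^2\epsilon$ of the indices.

Every cycle can be edge-colored with three colors. So the remaining indices split into three groups, in each of which the pairs $\{l,\varsigma(l)\}$ are disjoint. Given $\varsigma$, the pairs of events within one group are iid, and $(M_l,U^{\theta'}_{\varsigma(l)})$ has law $P^{\theta',\otimes}$.

Apply (9) to each group. The permuted empirical measure of $E$ is then $\approx P^{\theta',\otimes}(E)$, uniformly in $\theta'$ and $E$. Permutations leave $P_N^{\theta',\otimes}$ unchanged. Choosing the constant in $\gamma'$ small enough, all the permuted statistics $D_{\theta',L}$ are therefore at most $Cr$, except with joint probability $2^{-L-1}\gamma^2$.

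By Markov's inequality, outside a set of samples of probability $\gamma/2$, the conditional probability of this exception is at most $2^{-L}\gamma$. For such samples, every $\theta'\in\widehat\Theta$ has $D_{\theta',L}\le Cr$.

*Conclusion.* By (10), every $\theta'\in\widehat\Theta$ satisfies (7) with $\varrho=Cr$. Lemma 3 and (10) then give, for all $m_*$ and $\tau$,
$$\frac1N\sum_lI\{h(m_*,T_{\theta',m_*}^{-1}U_l^{\theta'})>\tau\}\approx\nu_{m_*}(F)=B^{\theta,\pi}_{m_*}\{h(m_*,\cdot)>\tau\}.$$
Integrate against $j\tau^{j-1}d\tau$ and sum over the masses observed in $\mathbb S$. This yields
$$|\hat b_j(\theta')-b_j|\le Cr(b_j+n_{\mathbb S}\epsilon).$$
Since $\log(1/\gamma)/N\le Cr^2\epsilon$, the same bound holds for $\bar b_j$. Including the event $\theta\notin\widehat\Theta$, the failure probabilities sum to at most $2\gamma$.

**(iii)** Put $x=\log(1/\alpha)$. With probability at least $1-\alpha/4$, we have $n_{\mathbb S}\le2n\omega+Cx$. Also $b_2\le b_1\le n_{\mathbb S}\epsilon$. By (ii) and (2), the rejection threshold exceeds $b_1$ by at most
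$$C\{r\,n\omega\epsilon+\sqrt{n\omega\epsilon\,x}+x\},\qquad\text{where }r\,n\omega\epsilon=\sqrt{n\omega\epsilon\cdot\omega\log(1/\gamma)}.$$

Under $Q$, the $Y_i$ are iid, with $n\mathbb EY_1=\xi$ and
$$n\mathbb EY_1^2\le n\mathbb E_Q(h+\bar h_1)\le\xi+2n\omega\epsilon.$$
Bernstein's inequality gives $\sum_iY_i\ge\xi/2-C\{\sqrt{n\omega\epsilon\,x}+x\}$ with probability at least $1-\alpha/4$. Comparing the two bounds proves the claim, because $2\gamma\le\alpha/3$. ∎

### B.4 Proof of Theorem 3

The hypotheses imply $\gamma\to0$, $\lambda\to0$ and
$$r^2=\frac{\omega\log(1/\gamma)}{n\omega\epsilon}\to0.$$
By Theorem 2(ii),
$$\bar b_j-b_j=O_P\Big(\sqrt{n\omega\epsilon\cdot\omega\log(1/\gamma)}\Big)=o_P(\sqrt v).$$
The variable $b_2$ is a sum of iid terms in $[0,1]$, with mean $(1-\lambda)v+O(n\lambda\epsilon)\sim v$. Hence $\bar b_2/v\to1$ in probability. By (2) and monotonicity in $\alpha$, the rejection threshold is $b_1+\{z_{1-\alpha}+o_P(1)\}\sqrt v$.

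Next,
$$n\mathbb E_QY_1^2=(1-\lambda)(v-n\mathbb E_B\bar h_1^2)+n\lambda\,\mathbb E_SY_1^2 .$$
Here $n\mathbb E_B\bar h_1^2=O(n\omega\epsilon^2)=o(v)$, and $n\lambda\,\mathbb E_SY_1^2\le\xi+2n\lambda\epsilon=o(v)$. Thus $\sum_iY_i$ has mean $\xi$ and variance asymptotic to $v$. Its terms are bounded, so $\sum_iY_i/\sqrt v$ converges in law to $N(\mu,1)$. This gives the limiting power.

Now suppose that $dS/dB=h/\mathbb E_Bh$, and put $a=\lambda/\mathbb E_Bh$. Then
$$\frac{dQ}{dB}=1+a(h-\mathbb E_Bh),\qquad\xi=a\,(v-n\mathbb E_B\bar h_1^2)\sim av .$$
So $a\to0$ and $na^2\operatorname{Var}_Bh\to\mu^2$. A second-order expansion shows that the log likelihood ratio converges under $B$ to $N(-\mu^2/2,\mu^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, the most powerful test has limiting power $\Phi(\mu-z_{1-\alpha})$. ∎

## C Proof of Theorem 4

The construction uses the instability of limited-angle tomography (Davison, 1983). The last assertion uses the principle that a linear method cannot distinguish a class from its convex hull, as in Donoho and Johnstone (1998).

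**The alternatives.** Let $f=1+\sum_{j\ne0}f_je^{2\pi ijx}$ be a density on the circle. Let $a:\mathbb R\to[0,1/2]$ be even and supported in $\mathbb S$, and write $a(m)=\int\hat a(\zeta)e^{-2\pi im\zeta}d\zeta$.

Under $Q$, let $M$ be uniform, and let the first feature have conditional density $1+a(m)\{f(x_1)-1\}$. Let the second feature be uniform and independent of both. This is a mixture of the required form, with $\lambda=\frac12\int a$ and
$$\xi=\frac n2\int a(m)\,dm\ \int_{|x|\le\epsilon/2}\{f(x)-1\}\,dx .$$

**A background that imitates $Q$.** Suppose that
$$\|\hat a\|_1\sum_{j\ne0}|f_j|\le1.\tag{11}$$
For $|y|\le\delta$, define the real function
$$\psi(u,y)=\sum_{j\ne0}f_je^{2\pi iju}\,|j|\,\hat a(jy).$$
By (11), there is a probability density $p_0$ on $[-\delta,\delta]$ with $p_0(y)\ge\sup_u|\psi(u,y)|$ almost everywhere. Since $\int\psi\,du=0$, the function $p_0(y)+\psi(u,y)$ is a probability density. Let $(U,V)$ have this density, independently of a uniform $M$.

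The features $(U+MV,\,V/\delta)$ form a background in model (1), with $\theta=(0,\delta)$. Given $M=m$, their first coordinate has density
$$1+\sum_{j\ne0}f_je^{2\pi ijx_1}\int_{|\zeta|\le|j|\delta}\hat a(\zeta)e^{-2\pi im\zeta}\,d\zeta .$$
The conditional density under $Q$ is the same expression without the restriction on $\zeta$, and it is at least $1/2$. By Plancherel's theorem, the $\chi^2$ divergence from $Q$ of the joint law of the mass and the first feature is at most
$$\Gamma=\sum_{j\ne0}|f_j|^2\int_{|\zeta|>|j|\delta}\hat a(\zeta)^2\,d\zeta .$$
If $n\Gamma\le\eta^2$, Pinsker's inequality bounds the total variation distance between the two samples by $\eta$. This gives the claim about tests.

For weighted counts, let $B_y$ be the background with $\theta=(y,0)$ and uniform mass. Its first latent coordinate has the law of $U$ given $V=y$, and its second is uniform and independent. The mixture $\bar B=\int B_y\,p_0(y)\,dy$ satisfies $\chi^2(\bar B\|Q)\le\Gamma$ on the full event space. By the Cauchy–Schwarz inequality,
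$$n\Big(\mathbb E_Qw-\sup_y\mathbb E_{B_y}w\Big)\le n(\mathbb E_Qw-\mathbb E_{\bar B}w)\le\sqrt{n\Gamma}\,\sqrt{n\operatorname{Var}_Qw}.$$

It remains to choose $f$ and $a$ so that (11) holds and $n\Gamma\le\eta^2$.

**Case (a).** Let $f$ be the triangular density on $[-\epsilon/2,\epsilon/2]$. Then $0\le f_j\le1$ and $\sum_{j\ne0}f_j\le f(0)=2/\epsilon$.

Let $a(m)=a_0(1-|m|/\sigma)_+$. Then $\hat a(\zeta)=a_0\sigma\{\sin(\pi\sigma\zeta)/(\pi\sigma\zeta)\}^2$ and $\|\hat a\|_1=a_0$. Counting the integers with $0<|j|<|\zeta|/\delta$ gives
$$\Gamma\le\frac2\delta\int|\zeta|\,\hat a(\zeta)^2d\zeta\le\frac{Ca_0^2}\delta,$$
with $C$ universal. Both requirements hold for $a_0=\min\{\epsilon/2,\ \eta\sqrt{\delta/(Cn)}\}$. The excess is $\xi=na_0\sigma(1-\epsilon)/2$, which proves (a).

**Case (b).** Put $\kappa=\lceil\log(n/\eta)\rceil$. Let $a$ be the convolution of $\frac12(1-2|m|/\sigma)_+$ with $\kappa$ uniform densities on centered intervals of length $\sigma/\kappa$. Then $a$ is supported in $\mathbb S$, $\int a=\sigma/4$ and $\|\hat a\|_1\le1/2$.

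For $|\zeta|\ge\kappa/\sigma$, each uniform factor has Fourier transform at most $1/\pi<1/e$ in absolute value. Hence
$$\int_{|\zeta|\ge\kappa/\sigma}\hat a^2\le e^{-2\kappa}\le\eta^2/n.$$

Take $f=1\pm\cos(2\pi jx)$ with $j\ge j_0=\lceil\kappa/(\sigma\delta)\rceil$. Both requirements hold. With the appropriate sign,
$$\xi=\frac{n\sigma}8\cdot\frac{|\sin(\pi j\epsilon)|}{\pi j}.$$
If $j_0\epsilon\le1/2$, take $j=j_0$. The last factor is then at least $2\epsilon/\pi$.

Otherwise, since $\epsilon\le1/2$, some $j\in[j_0,3j_0]$ has $j\epsilon\bmod1\in[1/4,3/4]$. The last factor is then at least $c/j_0\ge c(\eta)\,\sigma\delta/\log n$. This proves (b). ∎
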